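# The Intersection Operator for Nonconvex Sets: a Continuity Criterion, Sharp Moduli and Retractions

Claude

*Autonomous unpublished manuscript*

We study the operator $(A,C)\mapsto A\cap C$ for closed sets $A$ and closed bounded convex sets $C$ in a Banach space. G. E. Ivanov proved that it is uniformly Hausdorff continuous and has a uniformly continuous selection on intersecting pairs such that the sets $C$ have a common positive modulus of convexity and $rA$ satisfies the support condition with respect to $C$ for a fixed $r\in(0,1)$. We introduce a weaker contact condition. In any Banach space it yields uniform continuity, together with retractions $C\to A\cap C$ obeying an estimate of the same form. For families with strictly convex $C$ that are closed under translating and shrinking $C$, the condition is also necessary. If these sets have a common positive modulus of convexity, it is moreover equivalent to the existence of a uniformly continuous selection. Under Ivanov's hypotheses we find the least modulus of continuity of $A\mapsto A\cap C$ for every fixed $C$ and $r$, and give selections with this modulus. We also characterize the support condition for a uniformly convex body through the splitting problem.

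*Keywords:* Support condition, uniform convexity, modulus of continuity, retraction, selection, splitting problem

*2020 Mathematics Subject Classification:* 41A65, 52A21, 54C65

## 1. Introduction

Let $A(\cdot)$ and $C(\cdot)$ be Hausdorff continuous multifunctions with intersecting values in a Banach space $E$. Their intersection may jump, and it may have no continuous selection. For bounded convex values this is prevented by an interior point condition, see Moreau [12]. Without such a condition the two sets may be tangent, and their curvature becomes decisive. Our aim is to determine when the intersection is stable in this situation, and how stable it is, without assuming that $A(t)$ is convex.

For convex $A$ and uniformly convex $C$, Balashov and Repovš [2, Theorem 3.1] estimated the variation of $A\cap C$ by the inverse of the modulus of convexity $\delta_C$. Balashov [1] obtained converse results for sections by parallel subspaces. Nonconvex sets $A$ were treated in [3] by means of the modulus of nonconvexity, an approach confined to moduli of the second order.

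Ivanov [7] removed this restriction by using the class $\mathcal S(C)$ of sets with the support condition. This class extends sets of positive reach [6], proximally smooth sets [5] and uniformly prox-regular sets [4]. He considered families of pairs such that
$$
\delta_C\ge\delta,\qquad rA\in\mathcal S(C),\qquad A\cap C\ne\emptyset, \tag{1}
$$
where $r\in(0,1)$ and $\delta(\varepsilon)>0$ for $\varepsilon>0$. He proved [7, Theorems 4.1, 4.2] that on such a family the intersection operator is uniformly continuous and has a uniformly continuous selection. For $\delta(\varepsilon)=\alpha\varepsilon^q$ his estimate [7, Lemma 5.8] gives the Hölder exponent $1/(2q)$ for the intersection. No rate is stated for the selection.

We strengthen these theorems in four ways.

* **The hypothesis.** We replace (1) by a contact condition, which requires neither uniform convexity nor a margin $r<1$. For families closed under translating and shrinking $C$, it is equivalent to uniform continuity when the sets $C$ are strictly convex. When $\delta_C\ge\delta$, it is also equivalent to the existence of a uniformly continuous selection.
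* **The modulus.** Under (1) the exponent $1/(2q)$ improves to $1/q$, which is optimal. For each fixed $C$ and $r$ we find the least modulus of continuity exactly.
* **The selection.** Under (1) the single selection becomes a jointly uniformly continuous family of retractions $E\to A\cap C$. There is always a selection with the optimal order of continuity at each pair. The optimal order is attained uniformly if $\dim E<\infty$, or if the sets $C$ are centrally symmetric or mutually homothetic. It is also attained uniformly for prox-regular $A$ and strongly convex $C$ of a smaller fixed radius in a Hilbert space.
* **Uniformity.** For ordinary continuity and continuous selections, $r$ and $\delta$ may depend arbitrarily on the parameter.

One question remains open. For arbitrary varying sets $C$ in infinite dimensions, our uniform estimate for selections has exponent $1/q$ in $A$ but only $1/q^2$ in $C$. We do not know whether the latter is optimal.

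The splitting problem of Repovš and Semenov [13] asks for a continuous decomposition $x=a(x)+b(x)$ of the points of $A+B$, with $a(x)\in A$ and $b(x)\in B$. For a uniformly convex body $B$ we show that $A\in\mathcal S(-B)$ if and only if every sum $A+sB$, $0<s<1$, has a uniformly continuous decomposition. The "only if" part, without a rate, is [7, Theorem 4.4].

Our construction shrinks $C$ towards a point $c\in C$ until it only touches $A$. For interior $c$ this is the projection in a nonsymmetric norm used in [2, Remark 3.2] and [7]. Sharp continuity estimates for such projections were obtained in [9]. Shrinking towards a boundary point occurs in the proof of [7, Lemma 5.7], and comparison of nested level sets in [2, Example 3.2]. The contact condition is a uniform well-posedness property of the kind studied in [8] and [10]. Our estimate involves neither the inradius nor the diameter of $C$. It therefore holds for all $c\in C$ at once, and this produces the retractions.

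Section 2 introduces the contact condition, and Section 3 compares it with the support condition. The main results are stated in Section 4 and proved in Sections 5–7. Section 8 gives a further selection in terms of the modulus of nonconvexity.

## 2. The contact condition

Throughout, $E$ is a real Banach space with $\dim E\ge2$, and $\mathfrak B_R(x)$ is the closed ball with center $x$ and radius $R$. We write $d(x,A)=\inf_{a\in A}\|x-a\|$ and $d(H,A)=\inf_{x\in H}d(x,A)$. The Hausdorff distance is denoted by $h$.

A *pair* $(A,C)$ consists of a nonempty closed set $A$ and a nonempty closed bounded convex set $C$. It is *intersecting* if $A\cap C\neq\emptyset$. For two pairs we put
$$
F_i=A_i\cap C_i,\qquad h_A=h(A_1,A_2),\qquad h_C=h(C_1,C_2).
$$
The distance between the pairs is $h_A+h_C$. Estimates are understood to be void when it is infinite.

A *body* is a closed bounded convex set with nonempty interior. A convex set is *strictly convex* if the open segment between any two distinct points of it lies in its interior; singletons are allowed. A *modulus* is a nondecreasing right-continuous function $\omega:[0,+\infty)\to[0,+\infty]$ with $\omega(0)=0$.

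The *depth* of $x$ in $C$ is
$$
\varphi_C(x)=d(x,E\setminus C)=d(x,E\setminus\operatorname{int}C).
$$
It is 1-Lipschitz on $E$ and concave on $C$. Comparing the support functions of $C_1$, $C_2$ and a ball contained in $C_1$, we get
$$
\varphi_{C_2}(x)\ge\varphi_{C_1}(x)-h_C. \tag{2}
$$

**Definition 2.1.** A *copy* of $C$ is a set $H=y+sC$ with $y\in E$ and ratio $s\in[0,1]$. It *touches* $A$ if $A\cap\operatorname{int}H=\emptyset$ and $d(H,A)=0$. Given a modulus $\omega$, the pair $(A,C)$ satisfies the *$\omega$-contact condition* if every copy $H$ of $C$ touching $A$ contains a point $a$ such that
$$
\|x-a\|\le\omega(d(x,A)),\qquad\forall x\in H. \tag{3}
$$

**Remark 2.2.** In this case $A\cap H=\{a\}$. Indeed, points $x_k\in H$ with $d(x_k,A)\to0$ converge to $a$, so $a\in A$, and (3) excludes other common points. The condition is preserved when $C$ is replaced by a copy of it, or $\omega$ by a larger modulus.

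**Example 2.3.** Let $X,Y$ be any Banach spaces and let $C$ be the unit ball of $E=X\oplus_1Y$. Let $A$ be the graph of a map $g:X\to Y$ with Lipschitz constant $\lambda<1$. For $a'=(x,g(x))$ we have
$$
\|a'-(x_0,y_0)\|\ge\|g(x_0)-y_0\|+(1-\lambda)\|x-x_0\|.
$$
So a ball $H=\mathfrak B_s((x_0,y_0))$ touching $A$ has $s=\|g(x_0)-y_0\|$ and contains $a=(x_0,g(x_0))$. For $u\in H$,
$$
\|u-a'\|\ge(1-\lambda)\|x-x_0\|\ge\tfrac{1-\lambda}{1+\lambda}\|a'-a\|.
$$
Thus the contact condition holds with $\omega(t)=2t/(1-\lambda)$, although $C$ is not strictly convex and $E$ need not be reflexive.

**Lemma 2.4.** *Let $(A,C)$ be an intersecting pair, $c\in C$, and $H_s=(1-s)c+sC$ for $s\in[0,1]$. The sets $H_s$ increase with $s$. There is a least number $s_*=s_*(A,C,c)$ with $d(H_{s_*},A)=0$, and $H_{s_*}$ touches $A$.*

**Proof.** Monotonicity follows from convexity. The function $s\mapsto d(H_s,A)$ is Lipschitz because $C$ is bounded, and it vanishes at $1$. Hence $s_*$ exists. If $s_*=0$, the interior of $H_{s_*}$ is empty. If $s_*>0$ and $u\in\operatorname{int}H_{s_*}$, then $c+\frac{s_*}{s}(u-c)\in H_{s_*}$ for some $s\in(0,s_*)$. This means that $u\in H_s$, so $u\notin A$. □

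**Definition 2.5.** Let an intersecting pair $(A,C)$ satisfy a contact condition, and let $c\in C$. We denote by $\pi(A,C,c)$ the only point of $A\cap H_{s_*}$.

Clearly $\pi(A,C,c)\in A\cap C$, and $\pi(A,C,c)=c$ for $c\in A\cap C$.

## 3. Uniform convexity, the support condition and the contact condition

The *modulus of convexity* of $C$ is
$$
\delta_C(\varepsilon)=\inf\left\{\varphi_C\left(\tfrac{a+b}2\right)\ \middle|\ a,b\in C,\ \|a-b\|=\varepsilon\right\},
$$
with $\inf\emptyset=+\infty$. It is nondecreasing. The set $C$ is *uniformly convex* if $\delta_C(\varepsilon)>0$ for all $\varepsilon>0$. By [2, Theorem 2.1, Corollary 2.3], a uniformly convex body satisfies
$$
\operatorname{diam}C\le1+1/\delta_C(1),\qquad \delta_C(\varepsilon)=O(\varepsilon^2)\quad(\varepsilon\to0). \tag{4}
$$
Concavity of the depth gives
$$
\varphi_C((1-\lambda)a+\lambda b)\ge2\min\{\lambda,1-\lambda\}\,\delta_C(\|a-b\|),\qquad a,b\in C,\ \lambda\in[0,1]. \tag{5}
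$$

The letter $\delta$ always denotes a nondecreasing function $[0,+\infty)\to[0,+\infty]$ that vanishes exactly at $0$. Its inverse $\delta^{-1}(t)=\sup\{\varepsilon\ge0\mid\delta(\varepsilon)\le t\}$ is a modulus.

**Definition 3.1 ([7]).** For a body $C$, the class $\mathcal S(C)$ consists of the closed sets $A$ with the following *support condition*: for all $a\in A$, $c\in C$ and $t\in(0,1)$,
$$
(A-a)\cap t(\operatorname{int}C-c)=\emptyset\quad\Rightarrow\quad(A-a)\cap(\operatorname{int}C-c)=\emptyset .
$$
For a singleton $C$ the class contains all closed sets.

The relation $A\in\mathcal S(C)$ is unaffected by translating either set, or by multiplying both by the same nonzero number. Closed convex sets belong to $\mathcal S(C)$ [7, Lemma 2.3]. We need the following known characterization.

**Proposition 3.2 ([8, Theorem 2.5]; see [7, Lemma 3.7, Proposition 3.12]).** *Let $C$ be a uniformly convex body, $z\in\operatorname{int}C$, and let $\mu$ be the Minkowski functional of $C-z$. For a closed set $A$ put $\varrho(x)=\inf_{a\in A}\mu(a-x)$. Then $A\in\mathcal S(C)$ if and only if, whenever $0<\varrho(x)<1$, every sequence $a_k\in A$ with $\mu(a_k-x)\to\varrho(x)$ converges.*

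In this notation, $x+s(C-z)$ with $s>0$ touches $A$ exactly when $\varrho(x)=s$.

For a uniformly convex set $C$ and $r\in(0,1)$ define
$$
\omega_{C,r}(t)=\inf_{\tau>t}\ \sup\left\{\|x-c\|\ \middle|\ c\in\partial C,\ x\in C,\ \varphi_C(c+r(x-c))\le r\tau\right\}. \tag{6}
$$
By (5),
$$
\omega_{C,r}(t)\le\delta_C^{-1}(t/\kappa),\qquad\text{where }\ \kappa=2\min\left\{1,\frac{1-r}{r}\right\}\ge2(1-r). \tag{7}
$$
In particular, $\omega_{C,r}$ is a modulus.

**Lemma 3.3.** *Let $(A,C)$ be a pair with $C$ uniformly convex and $rA\in\mathcal S(C)$, where $r\in(0,1)$. Then it satisfies the $\omega_{C,r}$-contact condition.*

**Proof.** Let $H=y+sC$ touch $A$. We may assume that $H$ is not a singleton. We have $A\in\mathcal S(C/r)$, and $H$ is a copy of $C/r$ with ratio $rs\in(0,1)$. So Proposition 3.2 gives a point $a\in A\cap H$. Write $a=y+sc$, where $c\in\partial C$.

Since $A$ misses $\operatorname{int}H$, the set $rA-ra$ misses $rs(\operatorname{int}C-c)$. By the support condition it misses $\operatorname{int}C-c$, that is,
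$$
c+r(a'-a)\notin\operatorname{int}C,\qquad\forall a'\in A.
$$
For $u\in H$ the point $x=c+u-a$ lies in $c+s(C-c)\subset C$. The last display gives
$$
\varphi_C(c+r(x-c))\le r\|u-a'\|,\qquad\forall a'\in A.
$$
By (6), $\|u-a\|=\|x-c\|\le\omega_{C,r}(d(u,A))$. □

**Lemma 3.4.** *Let $(A,C)$ be a pair with $C$ uniformly convex. Suppose that every copy $H$ of $C$ with ratio in $(0,1)$ that touches $A$ satisfies (3) for some $a\in H$ and some modulus, which may depend on $H$. Then $A\in\mathcal S(C)$.*

**Proof.** We may assume that $C$ is a body, and use Proposition 3.2. Let $s=\varrho(x)\in(0,1)$, $a_k\in A$ and $\mu(a_k-x)\to s$. The copy $H=x+s(C-z)$ touches $A$ and contains the points $x_k=x+s(a_k-x)/\mu(a_k-x)$. Since $\|x_k-a_k\|\to0$, inequality (3) shows that $\{x_k\}$ converges. Hence so does $\{a_k\}$. □

**Example 3.5.** The converse of Lemma 3.3 fails even in the Euclidean plane. Let $C$ be the unit disc and let $A$ be the ellipse $x^2/16+y^2/4=1$. The points with more than one nearest point in $A$ are $(x,0)$ with $|x|<3$, and their distances from $A$ fill the interval $(1,2]$. So every copy of $C$ touching $A$ meets it at one point, and compactness gives a contact condition. By Proposition 3.2, $rA\notin\mathcal S(C)$ for every $r\in(0,1)$.

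## 4. Main results

**Theorem 4.1.** *Let the intersecting pairs $(A_1,C_1)$ and $(A_2,C_2)$ satisfy the $\omega$-contact condition. Then*
$$
h(F_1,F_2)\le h_C+\omega(h_A+h_C). \tag{8}
$$
*For $c_i\in C_i$ and $\Delta=\max\{h_C,\|c_1-c_2\|\}$,*
$$
\|\pi(A_1,C_1,c_1)-\pi(A_2,C_2,c_2)\|\le\Delta+\omega(h_A+\Delta). \tag{9}
$$

A family $\Phi$ of intersecting pairs is called *saturated* if, together with $(A,C)$, it contains $(A,H)$ for every copy $H$ of $C$ that meets $A$. Some assumption of this kind is needed for a converse, since every map on a one-element family is uniformly continuous.

**Theorem 4.2 (Criterion).** *Let $\Phi$ be a saturated family in which all the sets $C$ are strictly convex. The following statements are equivalent:*

(i) *the intersection operator is uniformly Hausdorff continuous on $\Phi$;*

(ii) *all pairs in $\Phi$ satisfy the $\omega$-contact condition with a common modulus $\omega$;*

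(iii) *there are retractions of $C$ onto $A\cap C$, $(A,C)\in\Phi$, that are uniformly continuous jointly in the pair and the point.*

*If moreover $\delta_C\ge\delta$ for some $\delta$ and all $(A,C)\in\Phi$, then these statements imply $A\in\mathcal S(C)$ for all $(A,C)\in\Phi$, and they are equivalent to each of the following:*

(iv) *there is a uniformly continuous map $\Pi:\Phi\times E\to E$ such that each $\Pi(A,C,\cdot)$ retracts $E$ onto $A\cap C$;*

(v) *the intersection operator has a uniformly continuous selection on $\Phi$.*

The next two theorems concern the setting of [7].

**Theorem 4.3 (The exact modulus).** *Let $C$ be a uniformly convex body, $r\in(0,1)$, and $\mathcal A=\{A\mid rA\in\mathcal S(C),\ A\cap C\ne\emptyset\}$.*

(i) *The function $\omega_{C,r}$ is the least modulus $\omega$ such that $h(A_1\cap C,A_2\cap C)\le\omega(h_A)$ for all $A_1,A_2\in\mathcal A$.*

(ii) *For every $c\in C$ the selection $A\mapsto\pi(A,C,c)$ has modulus of continuity $\omega_{C,r}$ on $\mathcal A$.*

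(iii) *If a selection of $A\mapsto A\cap C$ has modulus of continuity $\Omega$ on $\mathcal A$, then $\Omega(t)\ge\frac12\delta_C^{-1}(t/8)-t/4$ for all $t\ge0$.*

By (4), terms linear in $t$ are negligible compared with $\delta_C^{-1}(t)$ as $t\to0$. Thus, if $\delta_C(\varepsilon)$ has order $\varepsilon^q$, the best Hölder exponent on $\mathcal A$ is $1/q$, both for the intersection and for selections.

Let $\Phi(\delta,r)$ be the family of all pairs satisfying (1), and let $\kappa$ be as in (7).

**Theorem 4.4.** *On $\Phi(\delta,r)$ the following statements hold.*

(i) $h(F_1,F_2)\le h_C+\delta^{-1}\big((h_A+h_C)/\kappa\big)$.

(ii) *There are retractions $\Pi(A,C,\cdot)$ of $E$ onto $A\cap C$ such that*
$$
\|\Pi(A_1,C_1,x_1)-\Pi(A_2,C_2,x_2)\|\le\Delta+\delta^{-1}\big((h_A+\Delta)/\kappa\big),
$$
*where $\Delta=h_C+\delta^{-1}(h_C+\|x_1-x_2\|)$.*

(iii) *There is a selection $\xi$ such that, for each pair $(A_1,C_1)$, some $L=L(C_1)$ and all pairs $(A_2,C_2)$ with sufficiently small $h_C$,*
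$$
\|\xi(A_1,C_1)-\xi(A_2,C_2)\|\le Lh_C+\delta^{-1}\big((h_A+Lh_C)/\kappa\big). \tag{10}
$$

(iv) *On each of the following families there is a selection satisfying (10) for all pairs with a single constant $L$:*

* *the subfamily with centrally symmetric $C$, where $L=1$;*
* *the subfamily with $C=y+sC_0$, $y\in E$, $s\ge0$, for a fixed body $C_0$, where $L=3$;*
* *the whole of $\Phi(\delta,r)$ if $\dim E<\infty$, where $L$ depends only on $E$.*

The next theorem removes the uniformity assumptions from [7, Theorem 4.3(i)]. By Lemma 3.3, it applies whenever each $C(t)$ is uniformly convex and $r(t)A(t)\in\mathcal S(C(t))$ for some $r(t)\in(0,1)$. A finite-dimensional predecessor of its first part is [3, Theorem 3.5].

**Theorem 4.5.** *Let $T$ be a metric space. Let $A(\cdot)$ and $C(\cdot)$ be Hausdorff continuous multifunctions on $T$ whose values form intersecting pairs, and put $F(t)=A(t)\cap C(t)$.*

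(i) *If the pair $(A(t_0),C(t_0))$ satisfies a contact condition, then $F$ is Hausdorff continuous at $t_0$.*

(ii) *If every pair $(A(t),C(t))$ satisfies a contact condition, with a modulus depending on $t$, then every continuous selection of $F$ on a closed, possibly empty, subset of $T$ extends to a continuous selection on $T$.*

**Theorem 4.6 (The splitting problem).** *Let $A$ be a nonempty closed set and $B$ a uniformly convex body.*

(i) *Let $rA\in\mathcal S(-B)$ with $r\in(0,1)$, and let $b_0\in B$. There is a map $b:A+B\to B$ such that $x-b(x)\in A$ for all $x$, $b=b_0$ on $A+b_0$, and*
$$
\|b(x_1)-b(x_2)\|\le\omega_{B,r}(\|x_1-x_2\|).
$$

(ii) *We have $A\in\mathcal S(-B)$ if and only if for every $s\in(0,1)$ there is a uniformly continuous map $a:A+sB\to A$ with $x-a(x)\in sB$ for all $x$.*

## 5. Proof of Theorem 4.1

**Lemma 5.1.** *Let $(A_1,C_1)$ and $(A_2,C_2)$ be intersecting pairs, and let the second one satisfy the $\omega$-contact condition. Then $d(x,F_2)\le h_C+\omega(h_A+h_C)$ for all $x\in F_1$.*

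**Proof.** Fix $\eta>h_C$ and choose $c\in C_2$ with $\|x-c\|<\eta$. Then $d(c,A_2)\le h_A+\eta$. The point $c$ belongs to the touching copy that defines $\pi(A_2,C_2,c)$. So (3) gives
$$
\|x-\pi(A_2,C_2,c)\|\le\eta+\omega(h_A+\eta).
$$
Let $\eta\downarrow h_C$. □

**Proof of Theorem 4.1.** Lemma 5.1 and symmetry give (8).

To prove (9), put $s_i=s_*(A_i,C_i,c_i)$ and $a_i=\pi(A_i,C_i,c_i)$. By symmetry we may assume that $s_1\le s_2$. Write $a_1=(1-s_1)c_1+s_1u_1$ with $u_1\in C_1$. Fix $\eta>\Delta$, choose $u_2\in C_2$ with $\|u_1-u_2\|<\eta$, and put
$$
x=(1-s_1)c_2+s_1u_2.
$$
Then $\|x-a_1\|\le\eta$, and so $d(x,A_2)\le h_A+\eta$. Since $s_1\le s_2$, the point $x$ lies in $(1-s_2)c_2+s_2C_2$. This copy touches $A_2$ at $a_2$. By (3),
$$
\|a_1-a_2\|\le\|a_1-x\|+\|x-a_2\|\le\eta+\omega(h_A+\eta).
$$
Let $\eta\downarrow\Delta$. □

We record a consequence for the metric projection; compare [7, Theorem 6.7].

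**Lemma 5.2.** *Let $C$ be nonempty, closed, bounded and convex, with $\delta_C\ge\delta$. Then every $x\in E$ has a unique nearest point $P_C(x)$ in $C$. For two such sets,*
$$
\|P_{C_1}(x_1)-P_{C_2}(x_2)\|\le h_C+\delta^{-1}(h_C+\|x_1-x_2\|).
$$

**Proof.** The ball $B=\mathfrak B_{d(x,C)}(x)$ is convex, so $\frac12B\in\mathcal S(C)$. By Lemma 3.3 and (7), the pair $(B,C)$ satisfies the contact condition with modulus $\delta^{-1}(t/2)$. If $x\in C$, then $B\cap C=\{x\}$. Otherwise $C$ touches $B$, and $B\cap C$ is a singleton by Remark 2.2. For two such balls, $h(B_1,B_2)\le2\|x_1-x_2\|+h_C$. It remains to apply (8). □

## 6. The necessity of the contact condition

The following lemma shows that a single uniformly continuous selection controls all the points at which a touching set comes close to $A$.

**Lemma 6.1.** *Let $(A,H)$ be a pair such that $H$ touches $A$, $\delta_H\ge\delta$ and $\operatorname{diam}H\le D$. Suppose that a map $g:A-H\to E$ has modulus of continuity $\Omega$ and satisfies $g(v)\in A\cap(H+v)$ for all $v$. Then (3) holds for some $a\in H$, with a modulus depending only on $\delta$, $D$ and $\Omega$.*

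**Proof.** For $\tau\in(0,\frac12)$ put
$$
Q_\tau=\{x\in H\mid d(x,A)<\tau^2\},\qquad\beta=\tau D+\Omega(\tau D).
$$
The set $Q_\tau$ is nonempty. Take $x\in Q_\tau$ and a vector $e$ with $x+e\in A$ and $\|e\|<\tau^2$. Then $e\in A-H$, and $y=g(e)-e$ lies in $H$.

Put $v=e+\tau(x-y)$. The identity $x+e=(1-\tau)x+\tau y+v$ shows that $v\in A-H$. The point $w=g(v)-v$ lies in $H$, and $\|w-y\|\le\beta$ because $\|v-e\|\le\tau D$. Now
$$
g(v)=\big[(1-\tau)w+\tau x\big]+\tau(w-y)+e.
$$
This point belongs to $A$, hence not to $\operatorname{int}H$. By (5),
$$
2\tau\,\delta(\|x-w\|)\le\varphi_H((1-\tau)w+\tau x)\le\tau\beta+\tau^2.
$$
Consequently,
$$
\|x-g(e)\|\le\|x-w\|+\|w-y\|+\|e\|\le\delta^{-1}\left(\tfrac{\beta+\tau}2\right)+\beta+\tau^2 .
$$
The vectors $e$ chosen for two points of $Q_\tau$ differ by less than $2\tau^2$. Therefore
$$
\operatorname{diam}Q_\tau\le\theta(\tau):=2\delta^{-1}\left(\tfrac{\beta+\tau}2\right)+2\beta+2\tau^2+\Omega(2\tau^2).
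$$
The function $\theta$ is nondecreasing and right-continuous on $[0,\frac12)$, and $\theta(0)=0$. By completeness, the closures of the sets $Q_\tau$ have a common point $a\in H$. Then (3) holds with $\omega(t)=\theta(\sqrt t)$ for $t<\frac14$ and $\omega(t)=+\infty$ otherwise. □

**Proof of Theorem 4.2.** (i) ⇒ (ii). Let $\Omega$ be a modulus of continuity of the intersection operator. Let $(A,C)\in\Phi$, and let a copy $H$ of $C$ touch $A$.

First we show that $H$ meets $A$. Since $d(H,A)=0$, there are $v_k\to0$ with $A\cap(H+v_k)\neq\emptyset$. Passing to a subsequence, we may assume that $\Omega(\|v_k-v_{k+1}\|)<2^{-k}$. The pairs $(A,H+v_k)$ belong to $\Phi$, so we can choose successively $a_k\in A\cap(H+v_k)$ with $\|a_k-a_{k+1}\|<2^{-k}$. Their limit $a$ lies in $A\cap H$.

For $s\in(0,1)$, strict convexity gives $(1-s)a+sH\subset\{a\}\cup\operatorname{int}H$. So this copy meets $A$ exactly at $a$. Letting $s\to1$ and using (i), we obtain $A\cap H=\{a\}$.

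Finally, let $x\in H$ and $a'\in A$. Then $a'\in A\cap(H+a'-x)$, and so $\|a'-a\|\le\Omega(\|a'-x\|)$. This proves (3) with $\omega(t)=t+\Omega(t)$.

(ii) ⇒ (iii). By (9), the map $\pi$ has the required properties.

(iii) ⇒ (i). Let $\rho_i:C_i\to F_i$ be the retractions for two pairs at distance less than $\eta$. For $x\in F_1$ choose $c\in C_2$ with $\|x-c\|<\eta$. Then $d(x,F_2)\le\|\rho_1(x)-\rho_2(c)\|$, which is uniformly small for small $\eta$. The roles of the two pairs can be exchanged.

Now suppose that $\delta_C\ge\delta$ on $\Phi$. By Lemma 3.4, (ii) implies $A\in\mathcal S(C)$.

(ii) ⇒ (iv). Put
$$
\Pi(A,C,x)=\pi(A,C,P_C(x)) \tag{11}
$$
and combine (9) with Lemma 5.2.

(iv) ⇒ (v). Take $\xi(A,C)=\Pi(A,C,0)$.

(v) ⇒ (ii). Let a selection $\xi$ have modulus $\Omega$. Let $(A,C)\in\Phi$, and let a copy $H$ of $C$ touch $A$. For every $v\in A-H$ the pair $(A,H+v)$ belongs to $\Phi$. In particular $\delta_H\ge\delta$, and $\operatorname{diam}H\le1+1/\delta(1)$ by (4). Lemma 6.1 with $g(v)=\xi(A,H+v)$ gives (3) with a modulus independent of $A$, $C$ and $H$. □

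## 7. Proofs of Theorems 4.3–4.6

**Proof of Theorem 4.3.** Statement (ii) and the estimate in (i) follow from Lemma 3.3 and Theorem 4.1 with $h_C=\Delta=0$.

To prove minimality in (i), we first check that $E\setminus\operatorname{int}C\in\mathcal S(C)$. Suppose that $a\notin\operatorname{int}C$, $c\in C$, $t\in(0,1)$ and $a+t(\operatorname{int}C-c)\subset\operatorname{int}C$. The contraction $u\mapsto a+t(u-c)$ maps $C$ into itself, so it has a fixed point $w\in C$. Then $a=(1-t)w+tc$, and strict convexity forces $w=c=a$. Hence $a+\operatorname{int}C-c=\operatorname{int}C$, as required.

Fix $c\in\partial C$ and put
$$
A_1=\{u\in E\mid c+r(u-c)\notin\operatorname{int}C\}.
$$
The set $rA_1$ is a translate of $E\setminus\operatorname{int}C$, and $A_1\cap C=\{c\}$ by strict convexity. Thus $A_1\in\mathcal A$. For $x\in C$ and $a\in A_1$, the translate $A_2=A_1+x-a$ contains $x$ and so belongs to $\mathcal A$. If $\omega$ is any modulus of continuity of $A\mapsto A\cap C$, then
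$$
\|x-c\|\le h(A_1\cap C,A_2\cap C)\le\omega(\|x-a\|).
$$
Taking the infimum over $a$, we get
$$
\|x-c\|\le\omega(d(x,A_1))=\omega\left(\tfrac1r\varphi_C(c+r(x-c))\right).
$$
By (6) and the right continuity of $\omega$, this gives $\omega_{C,r}\le\omega$.

To prove (iii), let $\xi$ be the selection, and let $\delta_C(\varepsilon)\le t/8<\eta$. There are $a,b\in C$ with $\|a-b\|=\varepsilon$ and a vector $e$ with $\|e\|<\eta$ such that $m+e\notin C$, where $m=\frac{a+b}2$. By separation there is a continuous affine function $f$ with $f(m)=0$, $f(m+e)=1$ and $f<1$ on $C$. Since $f(a)=-f(b)$, we have $f>-1$ on $[a,b]$.

The segments $A_1=[a,b+8e]$ and $A_2=[b,a+8e]$ belong to $\mathcal A$, and $h(A_1,A_2)\le8\eta$. Write
$$
\xi(A_1)=a+\lambda_1(b-a+8e),\qquad\xi(A_2)=b+\lambda_2(a-b+8e),
$$
with $\lambda_i\in[0,1]$. Both points lie in $C$, so $-1+8\lambda_i<1$, that is, $\lambda_i<\frac14$. Hence
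$$
\Omega(8\eta)\ge\|(1-\lambda_1-\lambda_2)(a-b)+8(\lambda_1-\lambda_2)e\|\ge\tfrac\varepsilon2-2\eta .
$$
Let $\eta\downarrow t/8$ and take the supremum over $\varepsilon$. □

**Remark 7.1.** Let $C$ be the unit ball of a Hilbert space. The identity
$$
\|(1-r)c+rx\|^2=(1-r)\|c\|^2+r\|x\|^2-r(1-r)\|x-c\|^2
$$
gives $\omega_{C,r}(t)=\sqrt{t(2-rt)/(1-r)}$ for small $t$.

In the Euclidean plane this is asymptotically exact for selections too. The circle of radius $1/r$ that encloses $C$ and is tangent to it at $(1,0)$ has polar equation $\rho(\vartheta)=1+\frac{1-r}2\vartheta^2+o(\vartheta^2)$. For small $\ell$, consider its arc $0\le\vartheta\le\ell$ and the image of this arc under the reflection $\vartheta\mapsto\ell-\vartheta$. Points at distance less than $1/r$ from either arc have a unique nearest point on it, so both arcs belong to $\mathcal A$. Their Hausdorff distance is at most $\rho(\ell)-1$. Each meets $C$ at a single point, and these points are $2\sin(\ell/2)$ apart. So the modulus of any selection is at least $(1-o(1))\sqrt{2t/(1-r)}$ as $t\to0$.

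**Proof of Theorem 4.4.** By Lemma 3.3 and (7), all pairs of $\Phi(\delta,r)$ satisfy the contact condition with $\omega(t)=\delta^{-1}(t/\kappa)$. So (i) follows from (8), and (ii) follows from (11), (9) and Lemma 5.2.

For the remaining statements put $\xi(A,C)=\pi(A,C,c(C))$, where $c(C)\in C$ is to be chosen. By (9), inequality (10) holds whenever $L\ge1$ and
$$
\|c(C_1)-c(C_2)\|\le Lh_C. \tag{12}
$$

(iii) By (2), the sets $U_z=\{C\mid z\in\operatorname{int}C\}$, $z\in E$, are open in the metric space of nonempty closed bounded convex sets. Their union is the set of bodies. On this union take a locally finite, locally Lipschitz partition of unity $\{\lambda_j\}$, with $\lambda_j$ supported in some $U_{z_j}$. Then $c(C)=\sum_j\lambda_j(C)z_j$ belongs to $C$ and is locally Lipschitz on the set of bodies. For singletons put $c(\{z\})=z$. If $C_1$ is a singleton, (12) holds with $L=1$.

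(iv) For a centrally symmetric set let $c(C)$ be its center. Then $2\langle p,c(C)\rangle=\sup_Cp+\inf_Cp$ for all $p\in E^*$, which gives (12) with $L=1$.

For the sets $y+sC_0$ we may assume that $0\in C_0$, and we put $c(y+sC_0)=y$. Comparing diameters gives $|s_1-s_2|\operatorname{diam}C_0\le2h_C$. Hence
$$
\|y_1-y_2\|=h(y_1+s_1C_0,\,y_2+s_1C_0)\le h_C+|s_1-s_2|\operatorname{diam}C_0\le3h_C.
$$

If $\dim E<\infty$, let $c(C)$ be the Steiner point of $C$ for a fixed Euclidean structure. It belongs to $C$ and is Lipschitz in $C$ (see [2, Remark 3.1]). □

**Proof of Theorem 4.5.** (i) Write $A,C,F$ for the values at $t_0$, and $A',C',F'$ for the values at another point. Let $(A,C)$ satisfy the $\omega$-contact condition, and let $\eta>h(A,A')+h(C,C')$. By Lemma 5.1,
$$
d(x',F)\le\eta+\omega(\eta),\qquad\forall x'\in F'. \tag{13}
$$
If $\operatorname{int}C=\emptyset$, then $C$ touches $A$, the set $F$ is a singleton, and (13) suffices.

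Otherwise let $\mathfrak B_\sigma(z)\subset C\subset\mathfrak B_R(z)$ with $\sigma>0$, and suppose that $\eta<\sigma$. Put
$$
\tau=\eta/\sigma,\qquad s=\max\{1-\tau,\ s_*(A,C,z)\},\qquad H=(1-s)z+sC.
$$
The copy $H$ contains $\pi(A,C,z)$, and $h(H,C)\le\tau R$. By (8),
$$
h(F,A\cap H)\le\beta:=\tau R+\omega(\tau R).
$$
Note that $\eta+\omega(\eta)\le\beta$.

If $s=s_*(A,C,z)$, then $A\cap H$ is a singleton. So $\operatorname{diam}F\le2\beta$, and (13) gives $h(F,F')\le3\beta$.

If $s=1-\tau$, then every $a\in A\cap H$ has $\varphi_C(a)\ge\tau\sigma=\eta$. By (2), $\varphi_{C'}(a)>h(A,A')$, and hence $d(a,F')\le\eta$. Together with (13), this again gives $h(F,F')\le3\beta$.

Since $\beta\to0$ as $\eta\to0$, statement (i) follows.

(ii) By Michael's theorem [11], the given selection extends to a continuous selection $c(\cdot)$ of the closed convex valued multifunction $C(\cdot)$. The selection $f(t)=\pi(A(t),C(t),c(t))$ of $F$ also extends the given one. We show that $f$ is continuous.

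Let $t_k\to t_0$. Let $H^k$ be the touching copy that defines $f(t_k)$, and let $s_k=s_*(A(t_k),C(t_k),c(t_k))$. Passing to subsequences, it suffices to treat the case $s_k\to s$. Then $h(H^k,H)\to0$, where $H=(1-s)c(t_0)+sC(t_0)$.

The distances from $f(t_k)$ to $H$ and to $A(t_0)$ tend to zero, so $d(H,A(t_0))=0$. If $A(t_0)$ met $\operatorname{int}H$, then by (2) the set $A(t_k)$ would meet $\operatorname{int}H^k$ for large $k$, which is false. Thus $H$ touches $A(t_0)$. By (3), $f(t_k)$ converges to the only point of $A(t_0)\cap H$. Since $s\ge s_*(A(t_0),C(t_0),c(t_0))$, this point is $f(t_0)$. □

**Proof of Theorem 4.6.** (i) For $x\in A+B$ the set $x-A$ meets $B$, and $r(x-A)\in\mathcal S(B)$. Put $b(x)=\pi(x-A,B,b_0)$. Then $b(x)=b_0$ whenever $b_0\in x-A$. Since $h(x_1-A,x_2-A)\le\|x_1-x_2\|$, the estimate follows from Theorem 4.3(ii).

(ii) If $A\in\mathcal S(-B)$, then $sA\in\mathcal S(-sB)$. So (i) applies to $A$ and $sB$ with $r=s$, and we take $a(x)=x-b(x)$.

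Conversely, let $H=y-sB$ touch $A$, where $s\in(0,1)$. The map $g(v)=a(y+v)$ is a uniformly continuous selection of $v\mapsto A\cap(H+v)$ on $A-H$. By Lemma 6.1, $H$ satisfies (3) with some modulus. Lemma 3.4 gives $A\in\mathcal S(-B)$. □

## 8. Selections and the modulus of nonconvexity

Theorem 4.4(iv) rests on a Lipschitz choice of a point in $C$. Such a choice can be avoided if we control the *modulus of nonconvexity* of [3],
$$
\gamma_A(\varepsilon)=\sup\left\{d\left(\tfrac{a+b}2,A\right)\ \middle|\ a,b\in A,\ \|a-b\|\le\varepsilon\right\}.
$$
In this case we select the point of $A$ that lies deepest in $C$. The midpoint comparison below follows [3].

**Proposition 8.1.** *Consider the pairs in $\Phi(\delta,r)$ such that $\gamma_A\le r\delta_C$. For each of them $\varphi_C$ attains its maximum on $A\cap C$ at a unique point $\xi(A,C)$, and*
$$
\|\xi(A_1,C_1)-\xi(A_2,C_2)\|\le h_A+h_C+2\delta^{-1}\left(\frac{h_A+h_C}{1-r}\right).
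$$

**Proof.** Put $m=\sup_A\varphi_C=\sup_{A\cap C}\varphi_C$. For $\eta>0$ let
$$
F^\eta=\{a\in A\cap C\mid\varphi_C(a)\ge m-\eta\},\qquad\psi(\eta)=\delta^{-1}\left(\tfrac\eta{1-r}\right).
$$
Take $a,b\in F^\eta$ and put $\varepsilon=\|a-b\|$. Every translate of $[a,b]$ by a vector of norm at most $\min\{\varphi_C(a),\varphi_C(b)\}$ lies in $C$. Therefore $\varphi_C(\frac{a+b}2)\ge m-\eta+\delta_C(\varepsilon)$. Since $d(\frac{a+b}2,A)\le r\delta_C(\varepsilon)$, we obtain
$$
m\ge m-\eta+(1-r)\delta_C(\varepsilon).
$$
Thus $\operatorname{diam}F^\eta\le\psi(\eta)$. The nonempty closed sets $F^\eta$ therefore have exactly one common point, which is $\xi(A,C)$.

Now take two pairs, numbered so that $m_1\ge m_2$, with selected points $\xi_1,\xi_2$. Let $\eta>h_A+h_C$.

If $m_2\le\eta$, then $F_2^\eta=F_2$. By Theorem 4.4(i) and (7),
$$
\|\xi_1-\xi_2\|\le h(F_1,F_2)+\psi(\eta)\le\eta+2\psi(\eta).
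$$
If $m_2>\eta$, choose $a\in A_2$ with $\|a-\xi_1\|<\eta-h_C$. By (2), $\varphi_{C_2}(a)\ge m_1-\eta\ge m_2-\eta>0$. So $a\in F_2^\eta$ and $\|\xi_1-\xi_2\|\le\eta+\psi(\eta)$.

It remains to let $\eta\downarrow h_A+h_C$. □

**Corollary 8.2.** *Let $E$ be a Hilbert space, $R>0$ and $r\in(0,1)$. Consider the intersecting pairs in which $A$ is $R$-prox-regular, that is, $A\in\mathcal S(\mathfrak B_R(0))$, and $C$ is an intersection of closed balls of radius $rR$. On this family there is a selection with*
$$
\|\xi(A_1,C_1)-\xi(A_2,C_2)\|\le t+4\sqrt{\frac{2rR\,t}{1-r}},\qquad t=h_A+h_C.
$$

**Proof.** Let $g_R(\varepsilon)=R-\sqrt{R^2-\varepsilon^2/4}$ for $\varepsilon\le2R$, and $g_R(\varepsilon)=+\infty$ otherwise.

We recall the standard inequality $\gamma_A\le g_R$ (see [14] and [3, Example 1.1]). Let the midpoint of $a,b\in A$ be at distance $d\in(0,R)$ from $A$. By Proposition 3.2 and the support condition, some open ball of radius $R$ misses $A$ and has its center at distance $R-d$ from this midpoint. The parallelogram law gives $R^2\le(R-d)^2+\|a-b\|^2/4$, that is, $d\le g_R(\|a-b\|)$. For $d=0$ this is trivial, and for $d\ge R$ it follows from $d\le\|a-b\|/2$.

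The set $C/r$ is an intersection of balls of radius $R$, so $\gamma_A\le g_R\le\delta_{C/r}$. By [7, Lemma 8.2], a closed set $A$ belongs to $\mathcal S(K)$ whenever $K$ is uniformly convex and $\gamma_A\le\delta_K$. Hence $rA\in\mathcal S(C)$. Moreover,
$$
\gamma_A\le g_R\le rg_{rR}\le r\delta_C,\qquad\delta_C(\varepsilon)\ge\frac{\varepsilon^2}{8rR}.
$$
Apply Proposition 8.1 with $\delta(\varepsilon)=\varepsilon^2/(8rR)$. □

This estimate does not depend on the dimension. By Remark 7.1 and rescaling, its leading term is within a factor of $4$ of the best possible one, already in the plane.
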